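\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{When Do Common Cluster Centers Form a Lattice?\\ An Asymptotic Analysis in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several observations of a planar sample are assigned to one of $n$ cluster centers, at a cost equal to a weighted sum of $r$th powers of distances. We ask how the centers should be arranged when $n$ is large. For $r\neq2$, each sample sees the centers through its own quadratic form, so there is no single Voronoi diagram and the hexagon theorem of Fejes T\'oth does not apply. We prove that lattice patterns are nevertheless exactly optimal for $1.9\le r\le2.1$, for any number of observations and any weights. If the forms have no preferred direction, the hexagonal lattice is optimal for $5/3\le r\le5/2$, and the distortion has a closed form. For two observations with no preferred direction, the opposite holds as $r\to1$ or $r\to\infty$. Every lattice then loses a factor of order at least $|\log(r-1)|$ against a random codebook, and the number of lattice cosets needed to remove this loss has the same order.
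\end{abstract}

\section{Introduction}

\subsection{Hexagons in Ordinary Clustering}
Place points in the plane at unit density, and measure the mean squared distance from a uniform location to the nearest point. Fejes T\'oth \cite{ft} proved that the smallest possible value is
\[
G\triangleq\frac{5}{18\sqrt3},
\]
attained by the hexagonal lattice. See \cite{newman,gruber99} for other proofs and \cite{gruber01} for stability. Together with Zador's formula \cite{zador,gl}, this determines the asymptotic $k$-means distortion of a planar source. Gersho \cite{gersho} conjectured a similarly regular structure in higher dimensions; see \cite{ai} for recent progress.

\subsection{Problem Statement}
Koyuncu \cite{koyuncu} studied the quantization of $L\ge2$ sources to a common center. Given random vectors $X_1,\dots,X_L\in\R^2$, weights $\lambda_\ell>0$ and a power $r>1$, let
\[
\xi(u)=\sum_{\ell=1}^L\lambda_\ell\|u-X_\ell\|^r,\qquad \delta(U)=\E\min_{u\in U}\xi(u),\qquad \delta_n=\inf_{|U|\le n}\delta(U).
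\]
Let $Z$ be the minimizer of $\xi$, and put $\delta_\infty=\E\,\xi(Z)$ and $Y_\ell=Z-X_\ell$. Write $A[v]=v^TAv$. Near $Z$, the excess $\xi(u)-\xi(Z)$ is approximately $A[u-Z]$, where
\begin{equation}\label{hess}
A=\frac r2\sum_\ell\lambda_\ell\|Y_\ell\|^{r-2}\Bigl(I+(r-2)\frac{Y_\ell Y_\ell^T}{\|Y_\ell\|^2}\Bigr).
\end{equation}
The condition number $\kappa(A)$ is at most $\kappa_r\triangleq\max\{r-1,1/(r-1)\}$, with equality if $L=2$.

The matrix $A$ is generally still random when $Z$ is given. Each realization would prefer a differently stretched hexagonal lattice, but all must share one codebook. \emph{Is the best compromise still a lattice?} We show that the answer depends on $r$.
\begin{itemize}
\item If $\kappa_r\le3/2$ and the law of $A$ given $Z$ is rotation invariant, the hexagonal lattice is the unique optimal periodic pattern (Theorem \ref{thhex}).
\item If $\kappa_r\le10/9$, some lattice is optimal, whatever the law of $A$ (Theorem \ref{thlat}).
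\item For a uniformly rotated form with determinant one and condition number $\kappa$, the optimal distortion is at most $1/\pi$. The best union of $m$ lattice cosets has distortion of order $1+(\log\kappa)/m$, and no lattice is optimal when $\kappa\ge900$ (Theorem \ref{thmelt}).
\end{itemize}

\subsection{Application Scenarios and Earlier Work}
The cost $\xi$ arises when $X_1,\dots,X_L$ are noisy measurements of one data point, and when a facility at $u$ relays traffic from $X_1$ to $X_2$ \cite{koyuncu}. For $L=2$, an asymptotic formula is stated in \cite[Theorem 2]{koyuncu}, based on the theory of input-weighted distortions \cite{lcg}. Its derivation integrates out $X_1-X_2$ before minimizing over the centers, which replaces $A$ by $\E[A\mid Z]$. That formula therefore describes an encoder that sees only $Z$, and is an upper bound. Example \ref{exgauss} shows that it is not sharp in the plane and gives the exact correction.

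A distortion measure known only to the encoder is the subject of \cite{mwz}. For quadratic forms, Harbuzova, Ordentlich and Polyanskiy \cite{hop} show that in high dimensions one random codebook is nearly optimal for all forms. They also observe that every lattice is suboptimal for some form. Our results concern a fixed dimension and an average over forms.

The hexagon theorem has a version with a deterministic quadratic form \cite{bc} and a version with a penalty on cell sizes \cite{bpt}. Both concern a single partition of the plane, whereas our partition changes with $A$, even combinatorially. We handle this with a theorem of Edelsbrunner, Glazyrin, Musin and Nikitenko \cite{egmn}, which allows us to use one triangulation for all forms. The use of a tangent line together with Euler's formula follows the classical proofs \cite{gruber99}.

\subsection{Organization of the Paper}
Section \ref{secpre} reduces the problem to periodic patterns and then to triangles. Section \ref{secineq} strengthens the hexagon inequality. Sections \ref{secnear} and \ref{secfar} treat powers close to two and far from two. Section \ref{secnum} evaluates the formulas, and Section \ref{secconc} concludes.

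\section{Preliminaries}\label{secpre}

\subsection{Periodic Patterns}
A \emph{pattern} is a union $U$ of $m$ distinct cosets of a lattice $\Lambda\subset\R^2$ of covolume $m$. Throughout, $\mu$ denotes the law of a positive definite matrix $A$ with bounded condition number and integrable trace. Define
\[
D(U,A)=\frac1m\int_{\R^2/\Lambda}\min_{u\in U}A[x-u]\,dx,\qquad D(U,\mu)=\E\,D(U,A),\qquad Q(\mu)=\inf_UD(U,\mu).
\]
Let $Q_m(\mu)$ be the infimum over patterns with at most $m$ cosets. Thus $Q_1$ is the infimum over lattices.

We call the sources \emph{admissible} if $\delta_\infty<\infty$, the point $Z$ has a density $f_Z$, and $M=\sum_\ell\lambda_\ell\|Y_\ell\|^{r-2}$ is almost surely positive with
\[
\E\bigl[(1+M)(1+\|Z\|)^{2\max\{r,2\}}\bigr]<\infty.
\]
Let $\mu_z$ be the law of (\ref{hess}) given $Z=z$. The following reduction is a routine adaptation of the proof of Zador's formula \cite{gl}, included for completeness. Our concern is the value of $Q$ and the patterns that attain it.

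\begin{lemma}\label{lemred}
For admissible sources,
\begin{equation}\label{zador}
\lim_{n\to\infty}n(\delta_n-\delta_\infty)=\Bigl(\int\sqrt{f_Z(z)Q(\mu_z)}\,dz\Bigr)^2.
\end{equation}
Suppose that, for almost every $z$, the infimum $Q(\mu_z)$ may be restricted to a family $\mathcal C$ of patterns. Then (\ref{zador}) is achieved up to any $\epsilon>0$ by codebooks that, apart from $\epsilon n$ points, consist of rescaled members of $\mathcal C$ on finitely many fixed squares.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and put $\rho(z)=(1+\|z\|)^4$. The Cartesian square of $\{\pm j/(p-j):0\le j<p\}$ has fewer than $4p^2$ points, and its squared distance from $z$ is at most $2\rho(z)/p^2$. Adding points never increases the distortion. At the price of $\epsilon n$ points, we may therefore assume in both bounds that, for large $n$,
\begin{equation}\label{reg}
n\operatorname{dist}(z,U_n)^2\le9\rho(z)/\epsilon\quad\text{for all }z.
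\end{equation}

We have $0\le\xi(Z+u)-\xi(Z)\le C(M\|u\|^2+1_{r>2}\|u\|^r)$. This follows from the concavity of $t^{r/2}$ if $r\le2$, and from Taylor's formula if $r>2$. Almost surely, $\xi$ is strictly convex and $\xi(Z+u)-\xi(Z)\sim A[u]$ as $u\to0$. By (\ref{reg}) and dominated convergence,
\[
n(\delta(U_n)-\delta_\infty)=n\,\E\min_{u\in U_n}A[u-Z]+o(1).
\]
Up to factors $1\pm\epsilon$, we may replace $A$ by a scalar multiple of one of finitely many matrices $A_j$ with $I\preceq A_j\preceq\kappa_rI$. The main term and the right side of (\ref{zador}) then become
\begin{equation}\label{two}
n\sum_j\int g_j(z)\min_{u\in U_n}A_j[u-z]\,dz\qquad\text{and}\qquad\Bigl(\int\sqrt{q(g(z))}\,dz\Bigr)^2,
\end{equation}
where $0\le g_j\in L^1(\rho\,dz)$ and $q(g)=\inf_U\sum_jg_jD(U,A_j)$.

The function $q$ is Lipschitz, since for any fixed pattern $U_0$ only patterns with $D(U,I)\le\kappa_rD(U_0,I)$ matter. As $1/\rho$ is integrable, the Cauchy--Schwarz inequality shows that the second expression in (\ref{two}) is continuous on $L^1(\rho\,dz)$. By (\ref{reg}), so is the first, uniformly in $n$. We may thus assume that $g$ is a nonzero constant on each of finitely many disjoint squares $K_i$ and vanishes elsewhere. Let $q_i$ be the value of $q(g)$ on $K_i$.

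For the upper bound, rescale a nearly optimal pattern to have about $n_i$ points in $K_i$, and keep its points within $O(n^{-1/2})$ of $K_i$. The cost on $K_i$ is arbitrarily close, in ratio, to $q_i|K_i|^2/n_i$. Choose $n_i$ proportional to $|K_i|\sqrt{q_i}$. The same argument applies when the infimum defining $q$ is restricted to $\mathcal C$.

For the lower bound, keep the $n_i$ points of $U_n$ in $K_i$ and add $\lceil n^{3/4}\rceil$ equally spaced points on $\partial K_i$. Distances from points of $K_i$ to the codebook grow by at most $O(n^{-3/4})$, so by (\ref{reg}) their squares grow by at most $o(1/n)$. Extending this set periodically can only reduce them. Hence the cost on $K_i$ is at least $q_i|K_i|^2/(n_i+o(n))-o(1/n)$. Sum over $i$, apply the Cauchy--Schwarz inequality, and let $\epsilon\to0$.
\end{proof}

\subsection{The Voronoi Functional}
Let a triangle $\Delta$ have area $S$, circumradius $R$, sides $2h_i$ and opposite angles $\alpha_i$. Put $t_i=\cot\alpha_i$. The signed distance from side $i$ to the circumcenter is $h_it_i$, so $R^2=h_i^2(1+t_i^2)$ and
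\begin{equation}\label{sr}
S=\sum_ih_i^2t_i,\qquad SR^2=\sum_ih_i^4(t_i+t_i^3).
\end{equation}
Consider the six right triangles formed by a vertex, the midpoint of an adjacent side, and the circumcenter. The \emph{Voronoi functional} is the sum of their signed second moments about the respective vertices. By \cite[Section 2]{egmn},
\begin{equation}\label{vf}
V(\Delta)=\frac12\sum_ih_i^4\Bigl(t_i+\frac{t_i^3}3\Bigr)=\frac S{12}\Bigl(\sum_i(2h_i)^2-4R^2\Bigr).
\end{equation}
Put $k=4/(3\sqrt3)$, so that $G=5k/24$. Every triangle has $R^2\ge kS$. Equality holds only for equilateral triangles, for which $V=\frac5{12}SR^2=2GS^2$.

The main theorem of \cite{egmn} states that, among the geometric triangulations of a finite planar set, the Delaunay triangulation maximizes $\sum V(\Delta)$. We need a periodic version. Define
\[
V_A(\Delta)=V(A^{1/2}\Delta)/\sqrt{\det A}.
\]
Triangles of a periodic triangulation are always counted modulo $\Lambda$. By Euler's formula there are $2m$ of them, and their total area is $m$.

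\begin{lemma}\label{lemtri}
For every $\Lambda$-periodic triangulation $\mathcal T$ with vertex set $U$, and every positive definite $A$,
\[
mD(U,A)\ge\sum_{\Delta\in\mathcal T}V_A(\Delta).
\]
Equality holds if $A^{1/2}\mathcal T$ is Delaunay, and in particular if it has no obtuse angle.
\end{lemma}

\begin{proof}
By a linear change of variables we may take $A=I$. In a Delaunay triangulation, the signed right triangles at a vertex add up to its Voronoi cell, which gives equality.

Otherwise, some edge has opposite angles with sum greater than $\pi$. Its two triangles form a convex quadrilateral. They are not translates of each other, so we can flip all translates of the edge at once. By the theorem of \cite{egmn} for four points, $\sum V$ does not decrease.

Such flips do not decrease the smallest angle \cite{sibson}, and all areas are at most $m$. Thus edge lengths stay bounded, and only finitely many triangulations can occur. Each flip strictly lowers the piecewise linear interpolant of $\|x\|^2$ inside the quadrilaterals. The process therefore ends, at a Delaunay triangulation.
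\end{proof}

\section{A Stronger Hexagon Inequality}\label{secineq}

The hexagon theorem says that the hexagonal lattice minimizes the sum of $V$ over Delaunay triangles. We will see that randomness in $A$ subtracts a multiple of $SR^2$ from $V$, which favors irregular triangles. In this section we show that the hexagonal lattice remains optimal after $SR^2/42$ is subtracted. Put
\[
b=\frac{120}{121}>0.9917,\qquad a=\frac{20}{11\sqrt3}-\frac{\pi b}3>0.0111.
\]

\begin{lemma}\label{lemedge}
Let $t+t'\ge0$ and $\omega=\arctan t+\arctan t'$. Then
\[
(t+t')^2\le(a+b\omega)\Bigl(t+t'+\frac3{10}(t^3+t'^3)\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume $s=t+t'>0$, so that $0<\omega<\pi$. Since $tt'=1-s\cot\omega$, the claim is $(a+b\omega)K\ge1$, where
\[
K=\frac1{10s}+\frac{3s}{10}+\frac9{10}\cot\omega.
\]

Suppose first that $\omega\le3/5$. The first two terms of $K$ sum to at least $\sqrt3/5>0.3464$. The function $(1/\omega-\cot\omega)/\omega$ has a power series with nonnegative coefficients and is less than $0.35$ at $3/5$. Hence $\cot\omega\ge1/\omega-0.35\,\omega$, and
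\begin{align*}
\omega\bigl((a+b\omega)K-1\bigr)&\ge(0.0111+0.9917\,\omega)(0.9+0.3464\,\omega-0.315\,\omega^2)-\omega\\
&\ge0.009801-0.104225\,\omega+0.34\,\omega^2-0.3125\,\omega^3\\
&=(\omega-0.22)^2(0.2025-0.3125\,\omega)\ge0.
\end{align*}
The second inequality holds coefficient by coefficient.

Now suppose that $\omega\ge3/5$. Writing $t=\tan\theta$ and $t'=\tan\theta'$, we have
\[
s=\frac{\sin\omega}{\cos\theta\cos\theta'}\ge2\tan\frac\omega2>\frac1{\sqrt3}.
\]
In this range $K$ increases with $s$, so it suffices to treat $t=t'$. The claim then reads
\[
g(\theta)\triangleq\frac{\tan\theta}{1+\frac3{10}\tan^2\theta}\le\frac a2+b\theta,\qquad0\le\theta<\frac\pi2.
\]
The right side is the tangent to $g$ at $\pi/6$. For $\theta>0$, the derivative $g''$ has the sign of $10-81\tan^2\theta$. Thus $g$ is convex up to some $\theta_0<\pi/6$ and concave afterwards. The inequality holds for $\theta\ge\theta_0$ by concavity. It holds at $0$ because $a>0$, and hence on $[0,\theta_0]$ by convexity.
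\end{proof}

Call a family $\mathcal B$ of triangles in a periodic Delaunay triangulation \emph{closed} if, along with each of its obtuse triangles, it contains the neighbor across the longest side.

\begin{lemma}\label{lemhex}
If $\mathcal B$ is closed and consists of $N\ge1$ triangles of total area $S_{\mathcal B}$, then
\[
\sum_{\mathcal B}\Bigl(V-\frac{SR^2}{42}\Bigr)\ge\Bigl(\frac5{12}-\frac1{42}\Bigr)\frac{kS_{\mathcal B}^2}N.
\]
\end{lemma}

\begin{proof}
By (\ref{sr}) and (\ref{vf}),
\[
V-\frac{SR^2}{42}=\frac{10}{21}\sum_ih_i^4\Bigl(t_i+\frac3{10}t_i^3\Bigr).
\]
Group the $3N$ sides according to the edge $e$ on which they lie. Let $S_e$, $P_e$ and $W_e$ be the sums, over the group, of $h^2t$, of $h^4(t+\frac3{10}t^3)$, and of $\frac a2+b\arctan t$, respectively.

A group of two sides has a common $h$, and $t+t'\ge0$ by the Delaunay property. A group of one side has $t\ge0$ because $\mathcal B$ is closed. In both cases $P_e\ge0$ and $W_e>0$. Lemma \ref{lemedge}, used with $t'=t$ in the second case, gives $S_e^2\le P_eW_e$.

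In each triangle, $\sum_i\arctan t_i=\pi/2$. Therefore
\[
\sum_eW_e=N\Bigl(\frac{3a}2+\frac{\pi b}2\Bigr)=\frac{30N}{11\sqrt3}.
\]
The Cauchy--Schwarz inequality gives $\sum P_e\ge S_{\mathcal B}^2/\sum W_e$. Finally, $\frac{10}{21}\cdot\frac{11\sqrt3}{30}=(\frac5{12}-\frac1{42})k$.
\end{proof}

\section{Powers Close to Two}\label{secnear}

We first compute how $V_A(\Delta)$ depends on $A$. Identify $\R^2$ with $\mathbb C$ and write
\[
A[v]=c|v|^2+\re(\bar wv^2),\qquad c=\frac{\tr A}2,\qquad\tau\triangleq\frac{|w|}c=\frac{\kappa(A)-1}{\kappa(A)+1}.
\]
The eigenvalues of $A$ are $c\pm|w|$. Unit vectors $e,e'$ at angle $\alpha$ satisfy $e^TAe'\ge c\cos\alpha-|w|$. Consequently,
\begin{equation}\label{acute}
A^{1/2}\Delta\text{ has no obtuse angle if }\cos\alpha_i\ge\tau\text{ for }i=1,2,3.
\end{equation}

Place the vertices of $\Delta$ at $v_j=Rz_j$ with $|z_j|=1$. Let $s_1,s_2,s_3$ be the elementary symmetric functions of $z_1,z_2,z_3$. The squared sides sum to $R^2(9-|s_1|^2)$, so
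\begin{equation}\label{ortho}
V=\frac{SR^2}{12}(5-|s_1|^2).
\end{equation}
We always have $|s_1|\le3$. If $\Delta$ is not obtuse, then $|s_1|\le1$, since the orthocenter $Rs_1$ lies in $\Delta$.

Let $p$ be the circumcenter of $\Delta$ in the metric $A$, and put $q=Ap$. The point $q$ is determined by the condition that $A[v_j]-2\re(\bar qv_j)$ is independent of $j$. Since $z_j^2=s_1z_j-s_2+s_3\bar z_j$, we obtain
\begin{equation}\label{q}
q=\frac R2(w\bar s_1+\bar ws_3).
\end{equation}
In particular, $q$ is linear in $A$ and vanishes at $A=I$. The squared circumradius in the metric $A$ is $A[v_1]-2\re(\bar qv_1)+A^{-1}[q]$. Substituting in (\ref{vf}) gives
\begin{equation}\label{va}
V_A(\Delta)=\ell_\Delta(A)-\frac S3A^{-1}[q],\qquad A^{-1}[q]=\frac{c|q|^2-\re(\bar wq^2)}{c^2-|w|^2},
\end{equation}
where $\ell_\Delta$ is linear and $\ell_\Delta(I)=V(\Delta)$.

\subsection{Isotropic Forms}
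Rotating $A$ uniformly makes $\arg w$ uniform and leaves $c$ and $|w|$ fixed. Under this averaging, $\ell_\Delta(A)$ has mean $cV$, and $|q|^2$ has mean $R^2|w|^2(1+|s_1|^2)/4$. The term $\re(\bar wq^2)$ is odd in $w$ and has mean zero. By (\ref{ortho}), the mean of $V_A(\Delta)$ is
\begin{equation}\label{iso}
cV-\frac{c\tau^2}{1-\tau^2}\Bigl(\frac{SR^2}2-V\Bigr)=\frac c{1-\tau^2}\Bigl(V-\frac{\tau^2}2SR^2\Bigr).
\end{equation}
This is the kind of functional controlled by Lemma \ref{lemhex}, and we arrive at our first result.

\begin{theorem}\label{thhex}
Let $\mu$ be rotation invariant, with $\kappa(A)\le3/2$ almost surely. Then the hexagonal lattice is optimal, and
\begin{equation}\label{qhex}
Q(\mu)=G\;\E\Bigl[\frac{\tr A}2\Bigl(1-\frac{(\kappa(A)-1)^2}{20\,\kappa(A)}\Bigr)\Bigr].
\end{equation}
Moreover, for every pattern $U$ with periodic Euclidean Delaunay triangulation $\mathcal T$,
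\begin{equation}\label{stab}
D(U,\mu)-Q(\mu)\ge\frac{\E\tr A}{525}\,H,\qquad H\triangleq\frac1m\sum_{\mathcal T}\Bigl(S(R^2-kS)+k\bigl(S-\tfrac12\bigr)^2\Bigr).
\end{equation}
In particular, the optimal pattern is unique up to rigid motions.
\end{theorem}

\begin{proof}
Every summand of $H$ is nonnegative, and $\frac1m\sum SR^2=\frac k2+H$. Since $\tau\le1/5$, we have $\frac1{42}-\frac{\tau^2}2\ge\frac2{525}$. Lemma \ref{lemhex} with $\mathcal B=\mathcal T$ gives
\[
\frac1m\sum_{\mathcal T}\Bigl(V-\frac{\tau^2}2SR^2\Bigr)\ge\Bigl(\frac5{12}-\frac1{42}\Bigr)\frac k2+\Bigl(\frac1{42}-\frac{\tau^2}2\Bigr)\Bigl(\frac k2+H\Bigr)\ge G\Bigl(1-\frac{6\tau^2}5\Bigr)+\frac{2H}{525}.
\]
Apply Lemma \ref{lemtri} with the same $\mathcal T$ for every $A$, and average using (\ref{iso}). Because
\[
\frac{1-6\tau^2/5}{1-\tau^2}=1-\frac{(\kappa(A)-1)^2}{20\,\kappa(A)},
\]
we find that $D(U,\mu)$ exceeds the right side of (\ref{qhex}) by at least $H\,\E\tr A/525$.

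For the hexagonal lattice, Lemma \ref{lemtri} is an equality by (\ref{acute}), and (\ref{iso}) gives exactly (\ref{qhex}). Finally, $H=0$ forces all triangles to be equilateral of area $1/2$.
\end{proof}

\begin{example}\label{exgauss}
Consider the Gaussian noise model of \cite{koyuncu} with two observations and unit weights. Thus $X_\ell=X'+N_\ell$, where $X'$ is any bounded planar random vector, $N_\ell\sim\mathcal N(0,\sigma^2I)$, and $X',N_1,N_2$ are independent. Then $Z=(X_1+X_2)/2$ is independent of $W=(N_1-N_2)/2$, and
\[
A=r\|W\|^{r-2}\Bigl(I+(r-2)\frac{WW^T}{\|W\|^2}\Bigr),\qquad\E\|W\|^s=\sigma^s\,\Gamma(1+s/2)\quad(s>-2).
\]
The sources are admissible for all $r>1$, and $\mu_z$ is rotation invariant. For $5/3\le r\le5/2$, Lemma \ref{lemred} and Theorem \ref{thhex} show that piecewise hexagonal codebooks are asymptotically optimal, and
\[
\delta_n=2\sigma^r\Gamma\Bigl(1+\frac r2\Bigr)+\frac{5r^2\sigma^{r-2}\Gamma(r/2)}{36\sqrt3\;n}\Bigl(1-\frac{(r-2)^2}{20(r-1)}\Bigr)\Bigl(\int\sqrt{f_Z}\Bigr)^2+o\Bigl(\frac1n\Bigr).
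\]
The formula of \cite[Theorem 2]{koyuncu} is the same expression without the factor $1-\frac{(r-2)^2}{20(r-1)}$.\hfill$\square$
\end{example}

\subsection{Arbitrary Forms}
Without rotation invariance, the best lattice depends on $\mu$, and we prove its optimality without identifying it. Call a triangle \emph{round} if all its angles are at most $80^\circ$. A round triangle can be compared directly with the lattice that it generates. Lemma \ref{lemhex} has enough slack to handle the other triangles.

\begin{theorem}\label{thlat}
If $\kappa(A)\le10/9$ almost surely, then $Q(\mu)$ is attained by a lattice.
\end{theorem}

\begin{proof}
\emph{Normalization.} We have $\tau\le1/19$. Since $\sqrt{\det A}=c\sqrt{1-\tau^2}$ and $\sqrt{\det\E A}\le\E c$,
\[
\frac{\E\sqrt{\det A}}{\sqrt{\det\E A}}\ge\sqrt{\frac{360}{361}}>1-\frac1{720}.
\]
Replace $A$ by $(\E A)^{-1/2}A(\E A)^{-1/2}$. This amounts to an area-preserving linear map and a rescaling of the cost, and it preserves the ratio above. From now on, $\E A=I$ and $\kappa(A)\le100/81$. Hence $\E c=1$ and $\tau\le19/181<\cos80^\circ$. Using
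\[
|w|^2\le2c\bigl(c-\sqrt{\det A}\bigr),\qquad\frac{2c}{c-|w|}=1+\kappa(A),
\]
we obtain
\[
\E\frac{|w|^2}{c-|w|}\le\frac{181}{81}\cdot\frac1{720}<\frac1{300}.
\]
Put $F(\Delta)=\E V_A(\Delta)$. By (\ref{q}), we have $A^{-1}[q]\le R^2|w|^2(1+|s_1|)^2/(4(c-|w|))$. Thus (\ref{va}) gives
\begin{equation}\label{fbound}
V-\gamma SR^2\le F\le V,\qquad\gamma=\begin{cases}1/225,&\Delta\text{ obtuse},\\1/900,&\text{otherwise}.\end{cases}
\end{equation}

\emph{Round triangles.} The lattice generated by the sides of $\Delta$ has covolume $2S$ and is triangulated by translates of $\pm\Delta$. If $\Delta$ is round, Lemma \ref{lemtri} and (\ref{acute}) show that this lattice, scaled to unit density, has distortion $F(\Delta)/(2S^2)$. Round triangles form a compact set modulo translations and dilations. The minimum
\[
Q^*=\min_{\Delta\text{ round}}\frac{F(\Delta)}{2S^2}>0
\]
is therefore the distortion of a lattice. Taking $\Delta$ equilateral in (\ref{fbound}) gives $Q^*\le G$. It remains to show that $D(U,\mu)\ge Q^*$ for every pattern $U$.

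\emph{Other triangles.} Let $\mathcal T$ be a periodic Euclidean Delaunay triangulation of $U$. Let $\mathcal B$ consist of all triangles that are not round, together with the neighbors across the longest sides of the obtuse ones. This family is closed, and it contains no more round triangles than obtuse ones. Suppose that it has $N\ge1$ members, and set
\[
\beta(\Delta)=\frac{kS}{(1-42\gamma)R^2}.
\]
A triangle with largest angle $\alpha$ satisfies $S/R^2\le\sin\alpha\,(1+\cos\alpha)$, and this bound decreases for $\alpha\ge60^\circ$. Hence $kS/R^2$ is at most $1$ always, less than $0.89$ if $\alpha\ge80^\circ$, and less than $0.77$ if $\alpha\ge90^\circ$. It follows that
\[
\beta<1.05\ \text{ for round triangles},\qquad\beta<0.95\ \text{ for obtuse triangles},\qquad\beta<1\ \text{ for the rest}.
\]
Thus $\sum_{\mathcal B}\beta\le N$, and the Cauchy--Schwarz inequality gives
\[
\sum_{\mathcal B}\Bigl(\frac1{42}-\gamma\Bigr)SR^2=\frac k{42}\sum_{\mathcal B}\frac{S^2}\beta\ge\frac{kS_{\mathcal B}^2}{42N}.
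\]
Adding Lemma \ref{lemhex} and using (\ref{fbound}), we obtain
\[
\sum_{\mathcal B}F\ge\frac{2GS_{\mathcal B}^2}N\ge\frac{2Q^*S_{\mathcal B}^2}N.
\]

\emph{Summation.} Every triangle outside $\mathcal B$ is round. By Lemma \ref{lemtri} and the Cauchy--Schwarz inequality,
\[
mD(U,\mu)\ge\sum_{\mathcal T}F\ge2Q^*\Bigl(\frac{S_{\mathcal B}^2}N+\sum_{\mathcal T\setminus\mathcal B}S^2\Bigr)\ge2Q^*\frac{m^2}{2m}=mQ^*.
\]
If $\mathcal B$ is empty, the term $S_{\mathcal B}^2/N$ is omitted.
\end{proof}

\begin{example}
Let $(X_1,\dots,X_L)$ have any bounded joint density with compact support, let the weights be arbitrary, and let $19/10\le r\le19/9$. By Lemma \ref{lemred} and Theorem \ref{thlat}, piecewise lattice codebooks are asymptotically optimal. Only admissibility needs to be checked.

The point $Z$ is bounded. It has a density because $Z-X_1$ is a function of the differences $X_\ell-X_1$. If $r\ge2$, then $M$ is bounded. If $r<2$, let $Z'$ minimize the sum $\xi$ with its first term removed. That sum is strongly convex on bounded sets and has the same gradient as $\xi$ at $X_1$. Since $\nabla\xi$ is H\"older continuous with exponent $r-1$,
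\[
C^{-1}\|X_1-Z'\|\le\|\nabla\xi(X_1)\|\le C\|X_1-Z\|^{r-1}.
\]
Hence $\|Y_1\|^{r-2}\le C'\|X_1-Z'\|^{-(2-r)/(r-1)}$. This is integrable, because $Z'$ depends only on $X_2,\dots,X_L$ and $(2-r)/(r-1)<2$. The other terms of $M$ are treated in the same way.\hfill$\square$
\end{example}

\section{Powers Far from Two}\label{secfar}

Let $\mu^\kappa$ be the law of a uniformly rotated copy of $\operatorname{diag}(\kappa^{1/2},\kappa^{-1/2})$. If $L=2$ and $\mu_z$ is rotation invariant, as in Example \ref{exgauss}, then $D(\cdot,\mu_z)$ is a constant multiple of $D(\cdot,\mu^{\kappa_r})$. For large $\kappa$, the level sets of $A$ are long thin ellipses. They occasionally fit into the empty strips between the rows of a lattice, and we now measure the cost of these events.

Every planar lattice is similar to $\mathbb Z+\zeta\mathbb Z$, where $\zeta=x+iy$ is \emph{reduced}, meaning $|x|\le1/2$, $|\zeta|\ge1$ and $y>0$. In particular, $y\ge\sqrt3/2$. With $\eta$ denoting Dedekind's function, we use the classical modular invariant (see, e.g., \cite{ops})
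\[
\mathcal E(\zeta)=-\frac1{4\pi}\log\bigl(y|\eta(\zeta)|^4\bigr)=\varphi(y)-\frac1\pi\sum_{j\ge1}\log|1-e^{2\pi ij\zeta}|,\qquad\varphi(y)\triangleq\frac y{12}-\frac{\log y}{4\pi}.
\]
It depends only on the shape of the lattice, so we also write $\mathcal E(\Lambda)$. We have $\varphi\ge\varphi(3/\pi)>0.0832$. For reduced $\zeta$, the bound $|e^{2\pi i\zeta}|\le e^{-\pi\sqrt3}$ gives
\begin{equation}\label{ebound}
|\mathcal E(\zeta)-\varphi(y)|<0.0014,\qquad\mathcal E(\zeta)>0.0818,\qquad\mathcal E(\zeta)\asymp y.
\end{equation}
Here and below, $\asymp$ hides absolute constants.

The mean of $\mathcal E(A^{1/2}\Lambda)$ under $\mu^\kappa$ can be computed exactly. Up to a scalar, $A^{1/2}$ is the map $v\mapsto v+\nu\bar v$, where $\nu$ is uniform on the circle of radius $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a positively oriented basis $e_1,e_2$ of $\Lambda$, the image lattice has parameter
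\[
\zeta(\nu)=\frac{e_2+\nu\bar e_2}{e_1+\nu\bar e_1},\qquad\operatorname{Im}\zeta(\nu)=\frac{(1-|\nu|^2)\operatorname{Im}(e_2\bar e_1)}{|e_1+\nu\bar e_1|^2}.
\]
The function $\zeta(\nu)$ is holomorphic in the unit disk, and $\eta$ has no zeros. Thus $\mathcal E(\zeta(\nu))+\frac1{4\pi}\log(1-|\nu|^2)$ is harmonic. The mean value property yields
\begin{equation}\label{mean}
\E\,\mathcal E(A^{1/2}\Lambda)=\mathcal E(\Lambda)+J(\kappa),\qquad J(\kappa)\triangleq\frac1{4\pi}\log\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.
\end{equation}
The increment $J(\kappa)$ is the same for all lattices, so it cannot be avoided by adapting $\Lambda$ to $\kappa$.

\begin{theorem}\label{thmelt}
For all $\kappa\ge1$ and $m\ge1$,
\[
G\le Q(\mu^\kappa)\le\frac1\pi,\qquad Q_1(\mu^\kappa)\ge0.155+J(\kappa),\qquad Q_m(\mu^\kappa)\asymp1+\frac{\log\kappa}m.
\]
In particular, $Q_1(\mu^\kappa)>Q(\mu^\kappa)$ for $\kappa\ge900$. As $\kappa\to\infty$, we have $Q_1(\mu^\kappa)\sim(\log\kappa)/(8\pi)$.
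\end{theorem}

\begin{proof}
Throughout, $x+iy$ is the reduced parameter of $A^{1/2}\Lambda$.

\emph{All patterns.} Since $\det A=1$, the hexagon theorem gives $D(U,A)\ge G$. For the upper bound we use Zador's random coding argument \cite{zador}. Take $m$ independent uniform cosets of $\sqrt m\,\mathbb Z^2$. For $t<m/(4\sqrt\kappa)$, a translate of the ellipse $\{A[v]\le t\}$ embeds in the torus and has area $\pi t$. It is empty with probability at most $e^{-\pi t}$. The error never exceeds $m\sqrt\kappa$, so the expected distortion is at most
\[
\frac1\pi+m\sqrt\kappa\,e^{-\pi m/(4\sqrt\kappa)}.
\]
Let $m\to\infty$.

\emph{Lattices.} The triangle with vertices $0$, $1$ and $|x|+iy$ is not obtuse. By Lemma \ref{lemtri} and (\ref{vf}), a lattice of covolume one satisfies
\[
D(\Lambda,A)=\frac1{12}\Bigl(y+\frac1y-\frac{x^2(1-|x|)^2}{y^3}\Bigr)\ge\varphi(y)+\varphi(1/y)-0.0081\ge\mathcal E(A^{1/2}\Lambda)+0.0737.
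\]
Averaging and using (\ref{ebound}) and (\ref{mean}) gives the lower bound on $Q_1$. The function $J$ is increasing, and $0.155+J(900)>0.320>1/\pi$.

The same exact formula gives $D(\Lambda,A)\le(1+\epsilon)\mathcal E(A^{1/2}\Lambda)+C_\epsilon$ for every $\epsilon>0$. Taking $\Lambda=\mathbb Z^2$ in (\ref{mean}), we conclude that $Q_1(\mu^\kappa)\sim J(\kappa)\sim(\log\kappa)/(8\pi)$.

\emph{Lower bound for $m$ cosets.} If $\Lambda$ has covolume $m$, then $A^{1/2}\Lambda$ lies on parallel lines with spacing $\sqrt{my}$. Hence $A^{1/2}U$ lies on a periodic family of parallel lines, with at most $m$ lines per period. The mean squared distance to such a family is smallest for equal gaps, so
\[
D(U,A)\ge\frac1{12}\Bigl(\frac{\sqrt{my}}m\Bigr)^2=\frac y{12m}.
\]
By (\ref{ebound}) and (\ref{mean}), $\E y$ is at least a constant multiple of $1+\log\kappa$. Together with $Q_m\ge G$, this proves the lower bound, also for patterns with fewer than $m$ cosets.

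\emph{Upper bound for $m$ cosets.} Again take $m$ independent uniform cosets of $\Lambda=\sqrt m\,\mathbb Z^2$, and fix $A$. The lattice $A^{1/2}\Lambda$ has a rectangular fundamental domain with sides $l_1=\sqrt{m/y}$ and $l_2=\sqrt{my}$. Center this rectangle at the point to be quantized. It contains $m$ independent uniform points of $A^{1/2}U$.

Consider the concentric parallel square of side $2t$. It cannot be empty if it contains the rectangle. Otherwise it meets the rectangle in area $4t^2$, $2tl_1$ or $2tl_2$. If it is not empty, the squared error is at most $2t^2$. The expected squared error is therefore at most
\[
\int_0^\infty4t\bigl(e^{-4t^2}+e^{-2tl_1}+e^{-2tl_2}\bigr)dt=\frac12+\frac{y+1/y}m.
\]
For this $\Lambda$, (\ref{ebound}) and (\ref{mean}) give $\E y\asymp1+\log\kappa$. Averaging over $A$ shows that some choice of cosets has the required distortion.
\end{proof}

\section{Numerical Results}\label{secnum}

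Table \ref{tab} evaluates the closed forms of Theorems \ref{thhex} and \ref{thmelt}. Its last column is the value $G\sqrt{\det\E A}$ obtained by averaging the form before choosing the center. As $\kappa$ grows, the optimum stays bounded, the best lattice grows like $\log\kappa$, and the last column grows like $\sqrt\kappa$.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\kappa$&$r$&$Q(\mu^\kappa)$&$Q_1(\mu^\kappa)$&$G\sqrt{\det\E A}$\\
\midrule
$1$&$2$&$0.16038$&$0.16038$&$0.16038$\\
$3/2$&$5/3$ or $5/2$&$0.16232$&$0.16232$&$0.16368$\\
$900$&$1+900^{\pm1}$&$\le0.319$&$\ge0.320$&$2.408$\\
$10^6$&$1+10^{\pm6}$&$\le0.319$&$\ge0.594$&$80.19$\\
\bottomrule
\end{tabular}
\caption{Normalized distortions for two observations with isotropic forms.}\label{tab}
\end{table}

\section{Conclusion}\label{secconc}

The best arrangement of common cluster centers in the plane depends on the power $r$. On an explicit interval around $r=2$ it is a lattice, and for isotropic forms it is the hexagonal lattice. For two observations with isotropic forms and extreme powers, no lattice is optimal, and a pattern needs order $\log\kappa_r$ points per period to come within a constant factor of the optimum. We do not claim that the thresholds $10/9$, $3/2$ and $900$ are sharp. In particular, (\ref{qhex}) remains the distortion of the hexagonal lattice for $4/3\le r\le4$, by (\ref{acute}), but its optimality on that whole interval is not proved here.

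\end{document}
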